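# Precoded Polar Codes under List Decoding: The List Size Needed to Pass the Square-Root Exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Li, Xing and Shen proved that polar codes, with or without a short precoder, achieve the symmetric capacity under successive cancellation list decoding. Their error bounds are of order $2^{-N^\alpha}$ with $\alpha<1/2$. We determine how the best exponent depends on the list size $L$ and the number $r$ of check bits. Fix a binary-input discrete memoryless channel with Bhattacharyya parameter in $(0,1)$ and a positive rate below its symmetric capacity. The decoder outputs a list entry or fails, and its error probability is averaged over messages and a uniform shift of the encoder input. If $\log L\le N^{1-\varepsilon}$ and $\min\{\log L,r\}=N^{\lambda+o(1)}$, the least error probability over all information sets and precoders is $2^{-N^{\beta+o(1)}}$. Here $\beta\in[1/2,1)$ solves $\beta h(1/(2\beta))=\lambda$, and $h$ is the binary entropy. We also find the second-order term. A CRC attains the optimum on a polar set with $o(N)$ further positions frozen. If checks are enforced during decoding, the optimal exponent for $\log L=N^{\lambda+o(1)}$, $\lambda<1$, is $(1+\lambda)/2$. For unmodified polar sets we prove a weaker bound, which still reaches every exponent below 1 with subexponential lists.**

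## I. INTRODUCTION AND PRELIMINARIES

Let $W$ be a binary-input discrete memoryless channel (B-DMC) with finite output alphabet $\mathcal Y$. Write $I(W)$ for its mutual information under a uniform input, and put $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. Throughout, $0<Z(W)<1$ and a rate $0<R<I(W)$ is fixed. Logarithms are binary, $h$ is the binary entropy, $Q$ is the standard Gaussian tail, and $\mathrm{wt}$ is Hamming weight. Asymptotic statements refer to $N=2^n\to\infty$.

We identify an index $i\in\{0,\dots,N-1\}$ with its $n$ binary digits, most significant first. The number of ones in $i$ is $|i|$, and $a\subseteq i$ means that $a\le i$ digit by digit. The polar transform is
$$G_N=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes n}.$$
Bit reversal is omitted because it only renames channel uses. The matrix $G_N$ is its own inverse over $\mathbb F_2$, and its $(i,a)$ entry is 1 exactly when $a\subseteq i$. Induction on $(u',u'')G_N=((u'+u'')G_{N/2},\,u''G_{N/2})$ gives the familiar bound
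$$\mathrm{wt}(uG_N)\ge 2^{|i|}\quad\text{if the first nonzero entry of }u\text{ is at }i.\tag{1}$$

Let $U$ be uniform on $\mathbb F_2^N$, and let $Y$ be the output when $UG_N$ is sent. The synthetic channel $W_N^{(i)}$ maps $U_i$ to $(Y,U_{<i})$. A *polar set* is a set of indices with the smallest values of $Z(W_N^{(i)})$.

We often factor $N=BM$ and regard $u$ as a $B\times M$ array with rows $u^{(j)}$. The index $jM+b$ becomes the position $(j,b)$, so decoding proceeds row by row. The *image* of the array has rows $u^{(j)}G_M$. Applying $G_B$ to each column of the image gives the codeword. Thus the columns of the image of $U$, with their channel outputs, are $M$ independent instances of the length-$B$ polar transform. In particular, row $j$ of the image is observed through $M$ independent copies of $W_B^{(j)}$, with joint output $(Y,U^{(<j)})$.

We use two published results. Put
$$\nu_t(R)=t+\sqrt t\,Q^{-1}\!\big(R/I(W)\big),\qquad \nu_t=\nu_t(R).$$

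*Theorem 1* [2], [3]: Fix $0<\kappa<1$ and $0<\alpha<1/2$. The fraction of indices with $I(W_N^{(i)})>\kappa$ tends to $I(W)$, as does the fraction with $Z(W_N^{(i)})\le2^{-N^\alpha}$. For any information set $\mathcal A$, with uniform frozen bits known to the receiver, successive cancellation (SC) decoding errs with probability at most $\sum_{i\in\mathcal A}Z(W_N^{(i)})$.

*Theorem 2* [4, Theorem 3]: For every fixed $R\in(0,I(W))$, the fraction of indices with $\log Z(W_N^{(i)})\le-2^{\nu_n(R)/2}$ tends to $R$.

Theorem 2 is stated in [4] for symmetric channels. It extends to every B-DMC by adding to the input a uniform bit known to the receiver. This makes the channel symmetric and preserves $I(W)$ and every $Z(W_N^{(i)})$.

Tal and Vardy [5] introduced the successive cancellation list (SCL) decoder for polar codes and combined it with a cyclic redundancy check (CRC). Li, Xing and Shen gave the following guarantee, which is our starting point.

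*Theorem 3* [1, Theorems 5 and 7]: Fix $L$ and $\alpha<1/2$. For large $N$, polar codes of rate $R$ have SCL error probability at most $2^{-N^\alpha}$, averaged over the frozen bits. With $r$ check bits and suitable frozen bits, the bound is $2^{r-N^\alpha}$.

This guarantee does not improve with $L$, worsens with $r$, and is empty once $r\ge\sqrt N$. Without a precoder, the exponent $1/2$ cannot be exceeded even by maximum-likelihood decoding [4].

Other analyses of list decoding address different questions. Mondelli, Hassani and Urbanke [6] study the gap to capacity with fixed lists. Coşkun and Pfister [7] estimate the typical list size through a conditional entropy and prove that this entropy concentrates. Finite-length bounds and predictive models appear in [8], [9]. Concatenation with Reed–Solomon codes gives exponents arbitrarily close to 1 at polynomial cost [10], [11], using different decoders. We know of no earlier determination of the exponent of the SCL decoder as a function of its list size.

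Theorem 4 below supplies one, for errors averaged over a uniform shift and optimized over information sets and precoders. It shows that CRC-aided SCL decoding reaches every exponent $\beta\in(1/2,1)$. For this, it is necessary and sufficient that both $\log L$ and $r$ reach $N^{\beta h(1/(2\beta))+o(1)}$.

Section II states this theorem and constructs the codes. Section III proves the converse. Section IV removes the shift for symmetric channels. Section V treats checks enforced during decoding, and then unmodified polar sets.

## II. PRECODED POLAR CODES UNDER LIST DECODING

For an output $y$, the *metric* of a path $v\in\mathbb F_2^{i+1}$ is
$$\mu(v)=\Pr[U_{\le i}=v,\ Y=y].$$

*Definition 1*: Given an information set $\mathcal A$, frozen values and a list size $L$, the SCL list is built from the empty path as follows. At $i\notin\mathcal A$, every path is extended by the frozen value. At $i\in\mathcal A$, every path is extended by both bits, and the list is cut to the $L$ paths of largest metric if it is longer. Ties are broken by a rule, deterministic or random, that sees only $y$ and the competing paths.

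*Definition 2*: A precoded code consists of $\mathcal A$ and a set $\mathcal C\subseteq\mathbb F_2^N$ of $2^k$ vectors vanishing outside $\mathcal A$. The set $\mathcal C$ need not be linear. The code has $|\mathcal A|-k$ check bits.

Given a *shift* $\theta\in\mathbb F_2^N$ known at both ends, a message $v\in\mathcal C$ is sent as $(v+\theta)G_N$. The decoder builds the list with frozen values $\theta_{\mathcal A^c}$. It returns the most likely entry in $\mathcal C+\theta$, and fails if there is none.

Let $\bar e$ be the probability of error or failure for independent uniform $v$ and $\theta$. Let $\bar e^*(N,R,L,r)$ be its minimum over all codes with $k\ge NR$ and at most $r$ check bits.

For each $\theta$, this is the scheme of [1, Definition 6] with the failure strategy. Averaging over $\theta$ extends the usual average over frozen bits to the offset of the precoder. It makes the encoder input $U=v+\theta$ uniform.

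A *CRC* with polynomial $g$ is the case where vectors supported on $\mathcal A$ are read as polynomials of degree less than $|\mathcal A|$, and $\mathcal C$ consists of the multiples of $g$.

For $0\le\lambda\le1$, define $\beta(\lambda)\in[1/2,1]$ by
$$\beta\,h\!\left(\frac1{2\beta}\right)=\lambda .$$
The left side increases from 0 to 1, with decreasing derivative $\log\frac{\beta}{\beta-1/2}\ge1$. Hence $\beta(\cdot)$ is increasing and strictly convex, with $0\le\beta'\le1$.

For $0\le\xi\le\nu$, put $\sigma(\nu,\xi)=\nu\beta(\xi/\nu)$. Differentiation shows that $\sigma$ is 1-Lipschitz in each argument. The number $\sigma(2w,\xi)$ lies in $[w,2w]$ and is the solution $s$ of $s\,h(w/s)=\xi$. The function $s\,h(w/s)$ is increasing for $s\ge w$.

*Theorem 4*: Fix $\varepsilon>0$. Let $L\ge1$ and $r\ge0$ be integers depending arbitrarily on $N$, subject to $\log L\le N^{1-\varepsilon}$. Put
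$$\ell=\min\{\log L,r\},\qquad \xi=\log(1+\ell).$$
Then
$$\log\log\frac1{\bar e^*(N,R,L,r)}=\nu_n\,\beta(\xi/\nu_n)+o(\sqrt n).\tag{2}$$
In particular, if $1+\ell=N^{\lambda+o(1)}$, then
$$\bar e^*(N,R,L,r)=2^{-N^{\beta(\lambda)+o(1)}}.$$
The right side of (2) is attained by a CRC, or without a precoder when $\ell$ is small.

The construction separates competing paths into two kinds. Paths near the transmitted one are few enough to fit in the list and to be rejected by the CRC. Far paths almost never outrank the transmitted one.

Let $\Phi(s,w)$ be the number of $s$-digit binary strings with at least $w$ ones. We first count low-weight Reed–Muller codewords. The proof is a hashing form of the majority-of-derivatives argument of Kaufman, Lovett and Porat [12]; see also [13].

*Proposition 1*: Let $n\ge3$, $0\le n'\le n$, $s\ge0$ and $w$ be integers, and let $G=G_{2^{n'}}$. At most $2^{1+8n\Phi(s+2,w)}$ vectors $v$ satisfy $\mathrm{wt}(vG)\le2^s$ and $v_b=0$ for all $|b|<w$.

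*Proof*: View $f=vG$ as a function on $\mathbb F_2^{n'}$. Since $v_b=\sum_{a\supseteq b}f(a)$, it is orthogonal to all polynomials of degree less than $w$. For a linear map $T:\mathbb F_2^{n'}\to\mathbb F_2^{s+2}$, put
$$f_T(z)=\sum_{a:\,Ta=z}f(a).$$
Composition with $T$ does not increase degree, so $f_T$ has the same orthogonality property. It therefore lies in a fixed space of dimension $\Phi(s+2,w)$.

Fix $a$ and choose $T$ uniformly. We have $f_T(Ta)=f(a)$ unless another point of the support of $f$ collides with $a$. Such a collision has probability at most $1/4$.

Now take $8n$ independent maps. By Hoeffding's inequality, a strict majority of the values $f_T(Ta)$ equals $f(a)$, except with probability $e^{-n}$. Majority vote thus recovers all of $f$ with probability at least $1-(2/e)^n\ge1/2$. Some fixed choice of the maps recovers at least half of the functions being counted. It can recover at most $2^{8n\Phi(s+2,w)}$ functions. ∎

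For the next two propositions, fix $N=BM$, a set $\mathcal J$ of rows, integers $s,w\ge0$, and an information set
$$\mathcal A\subseteq\{(j,b):j\in\mathcal J,\ |b|\ge w\}.\tag{3}$$

*Definition 3*: A *difference* is a vector $\delta\in\mathbb F_2^{i+1}$ vanishing outside $\mathcal A$. A *completion* of $\delta$ is any extension to the end of the row containing $i$; the added bits are unconstrained. The difference is *near* if the image of some completion has at most $2^s$ nonzero columns. Otherwise it is *far*.

*Proposition 2*: Let $n\ge3$. If $s<w$, only the zero difference is near. If $s\ge w-3$, the number of near differences of any given length is at most
$$2^{9n^2B\,\Phi(s+3,w)}.$$

*Proof*: The first claim follows from (1), applied to the first nonzero row.

For the second, consider one complete or partial row of a near difference. It is a prefix of a vector $v\in\mathbb F_2^M$ with $\mathrm{wt}(vG_M)\le2^s$, and this prefix vanishes wherever $|b|<w$. Split the positions of the prefix into at most $n$ consecutive dyadic intervals. We count the possible values on one interval $K$, given the values before it.

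The indices of $K$ share a string $p$ of leading digits. Fix one vector $v^\circ$ as above with the given earlier values. For any other such vector $v$, put $e=v+v^\circ$. Then $e$ vanishes before $K$, and $\mathrm{wt}(eG_M)\le2^{s+1}$.

View $e$ as an array whose row $p$ is $e_K$. Wherever $e_KG_{|K|}$ is nonzero, the corresponding column of the image has its first nonzero entry in row $p$. Applying (1) to these columns gives
$$\mathrm{wt}(e_KG_{|K|})\le2^{s+1-|p|}.$$
Also, $e_K$ vanishes at local indices with fewer than $w-|p|$ ones.

If $|p|>s+1$, then $e_K=0$. Otherwise, Proposition 1 bounds the logarithm of the number of choices of $e_K$ by
$$1+8n\Phi(s+3-|p|,\,w-|p|)\le9n\Phi(s+3,w).$$
The inequality follows by appending $|p|$ ones to each string and using $\Phi(s+3,w)\ge1$. Multiplying over at most $n$ intervals in each of at most $B$ rows proves the claim. ∎

*Proposition 3*: Let $n\ge9$ and $\zeta=\sum_{j\in\mathcal J}Z(W_B^{(j)})\le N^{-3}$. Except with probability
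$$2B\cdot2^{-2^s/(2B)},\tag{4}$$
we have $\mu(U_{\le i}+\delta)<\mu(U_{\le i})$ for all $i\in\mathcal A\cup\{N-1\}$ and all far differences $\delta$ of length $i+1$.

*Proof*: Fix a row $j$. Let $C_a\in\mathbb F_2^{j+1}$ consist of entries $0,\dots,j$ of column $a$ of the image of $U$. Let $P_a(c)$ be the joint probability of $C_a=c$ and the observed outputs of that column. Let $\Delta$ be the set of nonzero vectors in $\mathbb F_2^{j+1}$ supported on $\mathcal J$, and define
$$\rho_a=\sum_{d\in\Delta}\frac{P_a(C_a+d)}{P_a(C_a)}.$$
The $M$ variables $\rho_a$ are independent and identically distributed.

Let $i\in\mathcal A\cup\{N-1\}$ lie in row $j$. Extending a path cannot increase its metric, so
$$\mu(U_{\le i})\ge\prod_aP_a(C_a).$$
On the other hand, $\mu(U_{\le i}+\delta)$ is the sum of $\prod_aP_a(C_a+d_a)$ over the images $(d_a)_a$ of the completions of $\delta$. These images are distinct, and all their columns lie in $\Delta\cup\{0\}$. If $\delta$ is far, each has more than $2^s$ nonzero columns. Expanding the product below therefore shows that
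$$2^{2^s}\,\frac{\mu(U_{\le i}+\delta)}{\mu(U_{\le i})}\le\prod_a(1+2\rho_a).\tag{5}$$

We bound a small moment of the right side. Write $\rho=\rho_a$. The quantity $1/(1+\rho)$ is the posterior probability of the true entries of $C_a$ in $\mathcal J$, given its other entries and the outputs of the column. The mean reciprocal posterior is at most the number of possible values. Hence
$$\mathbb E(1+\rho)\le2^B.$$

By Theorem 1, SC decoding finds those entries with probability at least $1-\zeta$. The largest posterior probability $p_{\max}$ thus has mean at least $1-\zeta$, and
$$\mathbb E\frac1{1+\rho}\ge\mathbb E\,p_{\max}^2\ge1-2\zeta.$$
It follows that $\mathbb E\frac\rho{1+\rho}\le2\zeta$ and $\Pr[\rho>1]\le4\zeta$.

Put $\tau=1/(2B)$. On $\{\rho\le1\}$, use $(1+2\rho)^\tau\le1+4\rho/(1+\rho)$. On $\{\rho>1\}$, use the Cauchy–Schwarz inequality together with Jensen's bound $\mathbb E(1+2\rho)^{2\tau}\le2^{(B+1)/B}\le4$. This gives
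$$\mathbb E(1+2\rho)^\tau\le1+8\zeta+4\sqrt\zeta\le1+12N^{-3/2}.$$
By independence, $\mathbb E\prod_a(1+2\rho_a)^\tau\le e^{12/\sqrt N}\le2$. Markov's inequality shows that the right side of (5) reaches $2^{2^s}$ with probability at most $2\cdot2^{-\tau2^s}$. A union bound over rows gives (4). ∎

We also need Rabin's fingerprint estimate [14]. For $t\ge4$, there are at least $2^t/(2t)$ irreducible binary polynomials of degree $t$. At most $N/t$ of them divide a given nonzero polynomial $f$ of degree less than $N$. For a uniformly chosen irreducible $g$ of degree $t$, therefore,
$$\Pr[g\text{ divides }f]\le2N2^{-t}.\tag{6}$$

*Proof of Theorem 4, achievability*: Fix $\eta>0$ and set
$$B=2^{\lceil4\log n\rceil},\qquad \mathcal J=\{j:Z(W_B^{(j)})\le2^{-B^{1/3}}\},\qquad w=\lfloor\nu_n/2-\eta\sqrt n\rfloor .$$
Then $n^4\le B<2n^4$, and $\zeta\le N^{-3}$ for large $n$. By Theorem 1 and the central limit theorem, the right side of (3) has density tending to
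$$I(W)\,Q\big(Q^{-1}(R/I(W))-2\eta\big)>R.$$
With $k=\lceil NR\rceil$, we may therefore choose $\mathcal A$ of any size $k+o(N)$.

If $\xi\le8\log n$, take $|\mathcal A|=k$, no precoder, and $s=w-1$. Only the zero difference is near.

If $\xi>8\log n$, take
$$t=\lfloor\ell\rfloor,\qquad |\mathcal A|=k+t,\qquad s=\lfloor\sigma(2w,\xi-7\log n)\rfloor-3.$$
Since $w\le s+3\le2w$, the entropy bound on binomial tails gives
$$\Phi(s+3,w)\le2^{(s+3)h(w/(s+3))}\le2^\xi/n^7.$$
By Proposition 2, each length has at most $2^D$ near differences, where $D=18\cdot2^\xi/n$. For large $n$ we have $D+2n+1\le t\le\log L$. By (6), all but a fraction $1/N$ of the irreducible polynomials of degree $t$ divide no nonzero near difference of length $N$. Use one of them for the CRC.

In both cases, each length has at most $L$ near differences, counting zero. Moreover, distinct words of $\mathcal C$ have a far difference.

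Suppose the conclusion of Proposition 3 holds. At each pruning step, at most $L$ paths, including the true one, have metric at least that of the true path. The true path survives, however ties are broken. At the end, every other entry in $\mathcal C+\theta$ has strictly smaller metric. Hence $\bar e$ is bounded by (4), and
$$\log\log(1/\bar e)\ge s-O(\log n)\ge\sigma(\nu_n,\xi)-2\eta\sqrt n-O(\log n).$$
The last step uses the Lipschitz property of $\sigma$ and $\sigma(2w,0)=w$. Since $\eta$ is arbitrary, this proves one direction of (2). ∎

*Remark*: Selecting the leading digits by reliability and the remaining digits by weight is the rule of [4, Section IV]. One polarization step takes $Z$ to $Z^2$ or to at most $2Z$ [2]. Thus each $i=(j,b)\in\mathcal A$ satisfies
$$Z(W_N^{(i)})\le\big(NZ(W_B^{(j)})\big)^{2^{|b|}}\le2^{-2^w}.$$
If $\eta\to0$ slowly, Theorem 2 places $\mathcal A$ inside a polar set of size $(R+o(1))N$. So $\mathcal A$ is a polar set with $o(N)$ further positions frozen.

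*Remark*: By [1, (27) and (28)], the error bound also holds for the non-failure and retransmission strategies of that paper. The converse below concerns the decoder of Definition 2.

## III. THE CONVERSE

For a binary-input channel $W'$, let
$$\pi(W')=\sum_y\min\{W'(y|0),W'(y|1)\}.$$
The Cauchy–Schwarz inequality gives $\pi(W')\ge Z(W')^2/2$. By splitting off the common part of the two output laws, we may regard each use of $W'$ as *blank* with probability $\pi(W')$, independently of its input. The output of a blank use does not depend on the input.

The next proposition limits the information that one row can carry. Its second part is used in Section V.

*Proposition 4*: Let $V$ be any random vector in $\mathbb F_2^N$, let $\theta$ be uniform and independent of $V$, and send $UG_N$ with $U=V+\theta$. Fix a row $j$ and put $H_j=H(V^{(j)}\mid V^{(<j)})$. Suppose that at most $L$ candidates for $U^{(\le j)}$ are computed from $Y$, $\theta^{(\le j)}$ and independent randomness. If they miss the true value with probability $P$, then
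$$H_j\le M\,I(W_B^{(j)})+1+\log L+PM,\tag{7}$$
$$P\ge\left(\frac{Z(W_B^{(j)})^2}2\right)^{M}\frac{H_j-1-\log L}{M}.\tag{8}$$

*Proof*: Put $O=(Y,U^{(<j)})$. From $O$, $V^{(<j)}$ and $\theta^{(j)}$ one can produce the list, and hence at most $L$ candidates for $V^{(j)}$. Fano's inequality for lists gives
$$H(V^{(j)}\mid O,V^{(<j)},\theta^{(j)})\le1+\log L+PM.$$
The pair $(U,Y)$ is independent of $V$, and $\theta^{(j)}=U^{(j)}+V^{(j)}$. Therefore
$$I(V^{(j)};O,\theta^{(j)}\mid V^{(<j)})\le M-H(U^{(j)}\mid O)=M\,I(W_B^{(j)}).$$
Adding the two inequalities proves (7).

Now condition on all $M$ uses of $W_B^{(j)}$ being blank. This event has probability $\pi(W_B^{(j)})^M$ and is independent of $(V,U^{(j)})$. Given it, $H(U^{(j)}\mid O)=M$, so the mutual information above is zero. The same argument shows that the conditional miss probability is at least $(H_j-1-\log L)/M$. This proves (8). ∎

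*Proof of Theorem 4, converse*: Take an optimal code for each $N$. By Section II, $\bar e\to0$. Fix $\eta>0$ and put
$$w=\lceil\nu_n/2+\eta\sqrt n\rceil,\qquad R'=I(W)\,Q\big(Q^{-1}(R/I(W))+2\eta\big),\qquad \kappa=\frac{R-R'}4>0.$$

First, we show that $\mathcal A$ has many indices with at most $w$ ones. By Theorem 1, there is a constant $B$ for which at most $(I(W)+\kappa)B$ rows have $I(W_B^{(j)})>\kappa$. By the central limit theorem, these rows contain at most $(R'+\kappa+o(1))N$ indices with $|i|>w$.

The list is computed from $Y$ and $U_{\mathcal A^c}$, and $U$ is uniform for every $\mathcal C$. So the probability of losing the true path does not depend on $\mathcal C$, and it is at most $\bar e$. We may thus apply (7) with $V$ uniform on all vectors supported on $\mathcal A$. Since $\log L=o(M)$, row $j$ contains at most $M(I(W_B^{(j)})+o(1))$ elements of $\mathcal A$.

The rows with $I(W_B^{(j)})\le\kappa$ therefore contain at most $(\kappa+o(1))N$ elements of $\mathcal A$. As $|\mathcal A|\ge NR$, at least $\kappa N$ elements of $\mathcal A$ have $|i|\le w$ for large $N$.

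Second, we find a large subcode with small support. We use subcubes, as in Wei's study of the generalized Hamming weights of Reed–Muller codes [15]. Let
$$s=\lceil\sigma(2w,\xi+2\log n)\rceil.$$
Since $\xi\le(1-\varepsilon)n+1$ and $2w=n+O(\sqrt n)$, we have $w\le s\le n$ for large $n$. (We may assume $\varepsilon<1$.)

Choose a uniform set $S$ of $s$ digit positions, and write $i\subseteq S$ if all the ones of $i$ lie in $S$. For $|i|\le w$,
$$\Pr[i\subseteq S]=\binom s{|i|}\Big/\binom n{|i|}\ge\binom sw\Big/\binom nw\ge\frac1N\binom sw .$$
For some $S$, the number $D$ of indices $i\in\mathcal A$ with $i\subseteq S$ consequently satisfies
$$D\ge\kappa\binom sw\ge\frac{\kappa\,2^{s\,h(w/s)}}{n+1}\ge\frac{\kappa n^2}{n+1}\,2^\xi\ge1+\ell$$
for large $n$. Let $\mathcal V$ be the space of vectors supported on these $D$ indices. Every word of $\mathcal VG_N$ vanishes outside the $2^s$ positions $a\subseteq S$.

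Finally, condition on these $2^s$ channel uses being blank. The law of $Y$ then depends on $U$ only through the coset $U+\mathcal V$. There are two cases.

- If $\ell=\log L$, the coset has at least $2L$ elements. Given the coset, $Y$ and the frozen bits, $U$ is uniform on the coset. It belongs to the final list with probability at most $1/2$.
- If $\ell=r$, then for each $\theta$ the set $\mathcal C+\theta$ meets at most $2^{|\mathcal A|-D}\le2^{k-1}$ cosets. The success probabilities of the messages in one coset sum to at most 1. The average success probability is again at most $1/2$.

Thus $\bar e\ge\frac12\pi(W)^{2^s}$. Since $\pi(W)>0$,
$$\log\log(1/\bar e)\le s+O(1)\le\sigma(\nu_n,\xi)+2\eta\sqrt n+O(\log n).$$
As $\eta$ is arbitrary, (2) follows. ∎

## IV. SYMMETRIC CHANNELS

Suppose that an involution of $\mathcal Y$ exchanges $W(\cdot|0)$ and $W(\cdot|1)$. Then no averaging over shifts is needed.

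*Theorem 5*: For symmetric $W$, the codes of Section II satisfy the error bound (4) for every message, shift and tie rule. If ties are broken uniformly at random, Theorem 4 holds with any fixed shift, including $\theta=0$.

*Proof*: For $t\in\mathbb F_2^N$, obtain $y^t$ from $y$ by applying the involution wherever $tG_N$ is 1. Then
$$W^N(y\mid uG_N)=W^N(y^t\mid(u+t)G_N).$$
Summing over extensions shows that the metric of $v$ at $y$ equals the metric of $v+t_{\le i}$ at $y^t$.

The exceptional event of Proposition 3 therefore has the same probability given each value of $U$. This proves the first claim. With uniform tie breaking, the same map carries the decoder for shift $\theta$ to the decoder for shift $\theta+t$. The error probability of every code is then independent of the shift. ∎

*Remark*: The condition on ties matters when the shift is fixed. On an erasure channel, all paths compatible with the output tie. A rule favoring prefixes of $\mathcal C+\theta$ would then use the checks during decoding, which is the setting considered next.

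## V. SOME EXTENSIONS AND CONCLUSION

First, the decoder may enforce each check as soon as it can, as with dynamic frozen bits [16].

*Definition 4*: Let $\mathcal C\subseteq\mathbb F_2^N$ be any set of $2^k$ vectors, sent with a uniform shift $\theta$. The *early-check* decoder extends each path by every bit that keeps it a prefix of a word in $\mathcal C+\theta$. It prunes as in Definition 1 and returns the most likely final entry. Let $\bar e^\dagger(N,R,L)$ be its least average error probability over all $\mathcal C$ with $k\ge NR$.

*Theorem 6*: Fix $0<\varepsilon<1$, let $\log L\le N^{1-\varepsilon}$, and put $\xi=\log(1+\log L)$. Then
$$\log\log\frac1{\bar e^\dagger(N,R,L)}=\xi+\frac{\nu_{n-\xi}}2+o(\sqrt n).$$
In particular, $1+\log L=N^{\lambda+o(1)}$ gives $\bar e^\dagger=2^{-N^{(1+\lambda)/2+o(1)}}$.

*Proof*: For achievability, we use a concatenated code of the kind studied in [11], [17] and show that the SCL decoder handles it. Fix $R'\in(R,I(W))$ and $\gamma\in(0,1/2)$ with $R'(1-h(\gamma))>R$. Put
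$$M=2^{\lfloor\xi\rfloor},\qquad B=2^m=N/M,\qquad \log z=-2^{\nu_m(R')/2}.$$
By Theorem 2, a fraction $R'+o(1)$ of the rows have $Z(W_B^{(j)})\le z$.

The Gilbert–Varshamov bound gives a linear code of length $M$, distance greater than $\gamma M$ and dimension at least $M(1-h(\gamma))$. Define $\mathcal C$ by requiring these rows of the image to lie in that code and all other rows to be zero. Its rate exceeds $R$ for large $N$.

At step $i$, group the admissible paths by the values of their completed rows. Each group has at most $2^{M-1}\le L$ paths. Because $\mathcal C$ is linear, its prefixes are equiprobable. The posterior of an admissible path, given $(Y,\theta_{\le i})$, is therefore proportional to its metric.

Let $1-q$ be the largest posterior probability of a group. The group can be estimated by decoding the completed rows in turn by maximum likelihood. The union–Bhattacharyya bound for this estimate gives
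$$\mathbb E\,q\le B\,2^Mz^{\gamma M}.$$

Suppose a path outside the true group has metric at least that of the true path. Then either the true group is not the most probable one, or the true path lies in the most probable group and has posterior at most $q$. Given $(Y,\theta_{\le i})$, these events have total probability at most $q+2^{M-1}q\le2^Mq$.

If this happens at no step, the true path always survives. It is also selected, because the final groups are singletons. Hence $\bar e\le NB\,4^Mz^{\gamma M}$. Since $m\ge\varepsilon n-1$,
$$\log\log(1/\bar e)\ge\xi+\nu_m(R')/2-O(1).$$
Letting $R'$ decrease to $R$ proves achievability.

For the converse, fix $R''\in(0,R)$ and put
$$M=2^{\lceil\xi+\log n\rceil},\qquad B=2^m=N/M,\qquad \log z=-2^{\nu_m(R'')/2}.$$
Let $V$ be uniform on an arbitrary $\mathcal C$ with $k\ge NR$. The list after row $j$ uses only $Y$ and $\theta^{(\le j)}$, so Proposition 4 applies.

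We have $\sum_jH_j\ge NR$ and $H_j\le M$. By Theorem 2, only a fraction $R''+o(1)$ of the rows have $Z(W_B^{(j)})\le z$. Some other row must have $H_j\ge(R-R''-o(1))M$. Since $1+\log L\le M/n$, inequality (8) gives
$$\bar e\ge(z^2/2)^M(R-R''-o(1)).$$
Thus $\log\log(1/\bar e)\le\xi+\nu_m(R'')/2+O(\log n)$. Letting $R''$ increase to $R$ completes the proof. ∎

*Remark*: Strict convexity gives $\beta(\lambda)<(1+\lambda)/2$ for $0<\lambda<1$, so early checks give a strictly better exponent. The table shows the value of $\lambda$ in $\log L=N^{\lambda+o(1)}$ needed for several target exponents.

| Target exponent | 0.6 | 0.75 | 0.9 |
|---|---|---|---|
| Checks at the end (rounded) | 0.390 | 0.689 | 0.892 |
| Early checks | 0.2 | 0.5 | 0.8 |

Second, one may insist that $\mathcal A$ be exactly a polar set, as in the precoded polar codes of [1]. The converse of Theorem 4 applies to these codes, but its construction does not. The following weaker bound passes the exponent $1/2$ when $\lambda>3/4$, and reaches every exponent below 1.

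*Theorem 7*: Fix $1/2<\lambda<1$, and put $t=\lceil N^\lambda\rceil$ and $L=2^t$. Let $\mathcal A$ be a polar set of size $\lceil NR\rceil+2t$. For some CRC of degree $2t$, the decoder of Definition 2 has
$$\bar e\le2^{-\Omega(N^{2\lambda-1}/n^2)}.$$

*Proof*: We combine the blowing-up method [18] with the observation, used in [7], that the rank of a path is at most its reciprocal posterior.

Let $X=UG_N$. The $N$ pairs $(X_a,Y_a)$ are independent. Let $\mathcal S$ be the set of sequences $(x,y)$ for which SC decoding of $y$, with frozen bits taken from $xG_N$, returns $xG_N$. By Theorem 1, $\Pr[\mathcal S]\ge1/2$ for large $N$.

Apply McDiarmid's inequality [19] to the Hamming distance from $\mathcal S$. The lower tail shows that its mean is at most $\sqrt{(N\ln2)/2}$. The upper tail then shows that it exceeds any $d\ge3\sqrt N$ with probability at most $e^{-d^2/N}$. Take $d=\lfloor t/(4n)\rfloor$.

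Fix a step $i$. A receiver knowing $Y$ and the frozen bits up to $i$ can guess the changes leading from $(X,Y)$ to a point $(x',y')\in\mathcal S$ within distance $d$. A guess specifies at most $d$ positions, whether each input is flipped, and each new output. For large $N$, the number of guesses is at most
$$(2|\mathcal Y|N+1)^d\le N^{2d}\le\sqrt L .$$

A guess determines $y'$ and $(X+x')G_N$, and hence the frozen bits of $x'G_N$ up to $i$. Running SC through step $i$ and subtracting the prefix of $(X+x')G_N$ gives a candidate for $U_{\le i}$. Except with probability $e^{-d^2/N}$, one of these candidates is correct.

The candidates with posterior below $1/L$ have total posterior at most $L^{-1/2}$. So the true prefix has posterior below $1/L$ with probability at most $e^{-d^2/N}+L^{-1/2}$. If its posterior is at least $1/L$, at most $L$ admissible paths have at least its metric, and it is not pruned at step $i$.

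The joint law of $U$ and the list does not depend on the CRC polynomial. Choose that polynomial uniformly among the irreducible ones of degree $2t$. By (6), some wrong list entry passes the check with probability at most $2NL2^{-2t}$. For at least one polynomial, therefore,
$$\bar e\le N\big(e^{-d^2/N}+2^{-t/2}\big)+2N2^{-t},$$
which is the stated bound. ∎

In conclusion, the exponent $1/2$ in [1] is the value at $\lambda=0$ of two exact tradeoffs for shift-averaged error. The optimal exponent is $\beta(\lambda)$ when checks are applied at the end, and $(1+\lambda)/2$ when they are applied early. In both models, a fixed gain in the exponent requires $L=2^{N^{\Omega(1)}}$. Polynomial and quasi-polynomial lists leave even the second-order term at its SC value, whatever the precoder. We have not determined the exact tradeoff for unmodified polar sets, where a gap remains between Theorem 7 and the converse of Theorem 4.

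## REFERENCES

[1] Z. Li, L. Xing, and B.-Z. Shen, "Capacity-achievability of polar codes and precoded polar codes under list decoding: They are good both practically and theoretically," arXiv:1712.00165, 2017.

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[3] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. IEEE ISIT*, 2009.

[4] S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, "Rate-dependent analysis of the asymptotic behavior of channel polarization," *IEEE Trans. Inf. Theory*, vol. 59, 2013; numbering as in arXiv:1110.0194.

[5] I. Tal and A. Vardy, "List decoding of polar codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[6] M. Mondelli, S. H. Hassani, and R. Urbanke, "Scaling exponent of list decoders with applications to polar codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

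[7] M. C. Coşkun and H. D. Pfister, "An information-theoretic perspective on successive cancellation list decoding and polar code design," arXiv:2103.16680.

[8] J. Piao et al., "Performance analysis for polar codes under successive cancellation list decoding with fixed list size," arXiv:2306.17496.

[9] X. Wang et al., "A path-survival analytical framework for SCL decoding of polar codes," arXiv:2606.25522.

[10] M. Bakshi, S. Jaggi, and M. Effros, "Concatenated polar codes," arXiv:1001.2545.

[11] H. Mahdavifar, M. El-Khamy, J. Lee, and I. Kang, "Performance limits and practical decoding of interleaved Reed-Solomon polar concatenated codes," arXiv:1308.1144.

[12] T. Kaufman, S. Lovett, and E. Porat, "Weight distribution and list-decoding size of Reed–Muller codes," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[13] E. Abbe, A. Shpilka, and A. Wigderson, "Reed-Muller codes for random erasures and errors," arXiv:1411.4590.

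[14] M. O. Rabin, "Fingerprinting by random polynomials," Harvard University technical report, 1981.

[15] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, no. 5, 1991.

[16] P. Trifonov and V. Miloslavskaya, "Polar subcodes," arXiv:1511.01646.

[17] D. Goldin and D. Burshtein, "Performance bounds of concatenated polar coding schemes," arXiv:1710.08379.

[18] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, 1976.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
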